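\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[authoryear]{natbib}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\atanh}{atanh}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\left|#1\right|}

\begin{document}

\begin{frontmatter}

\title{A Quadratic Margin Proof of Prescribed Performance Leader-Following
Consensus with Event-Based Broadcasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a simpler proof of the theorem of Gkesoulis, Psillakis,
Karras and Bechlioulis on prescribed performance consensus with event-based
broadcasting. The protocol and the hypotheses are unchanged:
single-integrator followers, a leader-rooted directed graph, a bounded leader
with bounded continuous derivative, and initial errors inside their envelopes.
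The proof rests on one local invariant. The squared performance bound minus
the squared sampled error never falls below an explicit positive constant.
This takes one inequality for flows and one for receptions, and needs no
prior bound on the states or on the size of the envelope. Existence,
uniqueness, completeness, absence of Zeno behavior, boundedness, and all error
bounds of the theorem follow, with inter-event-time bounds in closed form.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

In leader-following consensus, a group of agents must track a signal that only
some of them receive \citep{ren2008}. Event-based broadcasting limits the
communication spent on such tasks by letting a node stay silent until its
state has drifted far enough from the value it last sent
\citep{Seyboth2013}. Funnel control \citep{Ilchmann2002} and prescribed
performance control (PPC) \citep{Bechlioulis2008} serve a different purpose.
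They keep an error inside a given envelope by a feedback that is singular on
its boundary. The two mechanisms conflict, since a newly received sample may
push the error across that boundary.

\citet{Gkesoulis2026} resolve the conflict by widening the envelope at each
harmful reception and letting it relax exponentially. Their main result
(Theorem~6) states that the closed loop is well posed, non-Zeno and bounded,
and that it obeys explicit error bounds. Their proof, the only one known to
us, follows the distance $\varrho-\abs{\hat e}$ between the envelope
$\varrho$ and the sampled error $\hat e$. A widened envelope can contract
quickly, so they first bound the states of the whole network on a maximal
hybrid interval. This bound enters a transcendental inequality for the safety
distance, which is shown to be solvable by a limit argument. Invariance is
then checked for each sign of the error, and a continuation argument in
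normalized coordinates gives completeness.

We follow $\varrho^2-\hat e^2$ instead. When this quantity is small, the loss
due to the contracting envelope and the gain due to the feedback can both be
compared with $\hat e^2$. The size of the error is then a common factor, so it
need not be bounded in advance. The resulting estimate involves one follower
only and is available before the network solution is constructed.

The closest related arguments come from the literature on constrained
tracking. The difference of squares is familiar as the denominator in barrier
Lyapunov functions \citep{Tee2009} and in funnel gains, and
\citet{Berger2022} uses such gains with envelopes that widen and relax
exponentially. \citet[Theorem~1]{Berger2026} give a closed-form lower bound on
the distance to a fixed Lipschitz envelope. \citet{Lee2022} bound the states
of a funnel-coupled network by a maximum principle. From
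\citet{Gkesoulis2026} we retain the observation that the reset compensates the
jump of the error, the invariant state interval, the passage from speed bounds
to inter-event times, and the final geometric-series and singular-value
estimates.

The contributions, under the hypotheses of the original theorem, are the
following: (i) an explicit local invariant replaces the implicit safety
distance and the case analysis; (ii) the solution is built by a single
induction over events, from scalar equations in the original coordinates; and
(iii) the input and inter-event-time bounds are obtained in closed form. The
original statement leaves the inter-event constants to its proof, and ours have
different values for the followers. We prove the error bounds for every valid
choice of these constants, and Remark~\ref{rem:constants} confirms that this
covers the original choice.

Sections~\ref{sec:problem} and~\ref{sec:design} recall the setting and the
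protocol. The theorem is stated and proved in Section~\ref{sec:analysis}, its
constants are evaluated in Section~\ref{sec:example}, and
Section~\ref{sec:conclusion} gives a summary.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Notation and Preliminaries}

Node $0$ is the leader, $\mathcal V:=\{1,\ldots,N\}$ contains the followers,
and $\overline{\mathcal V}:=\{0\}\cup\mathcal V$. The index $i$ ranges over
$\mathcal V$ and the index $q$ over $\overline{\mathcal V}$. Follower $i$
gives node $q$ a weight $a_{iq}\geq0$, with $a_{ii}=0$; thus $a_{i0}$ is the
pinning weight. Put
\begin{gather*}
\mathcal Q_i:=\{q:a_{iq}>0\},\qquad h_i:=\sum_q a_{iq},\\
W:=\diag(h_1,\ldots,h_N)-[a_{ij}]_{i,j\in\mathcal V}.
\end{gather*}
We write $\one_N$ for the vector of ones, $\sigma_{\min}$ for the least
singular value, and $x^-$, $x^+$ for the values of a signal on the two sides
of an event.

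If every follower can be reached from the leader, then $h_i>0$ and $W$ is
invertible. The standard argument is as follows. Let $Wx=0$ and $x_0:=0$. Each
$x_i$ is a weighted mean of the $x_q$ with $q\in\mathcal Q_i$, so a follower
that maximizes $\abs{x_q}$ shares this property with all its in-neighbors.
Tracing a path back to the leader gives $x=0$.

We also use the basic existence theorem for ordinary differential equations.
An initial value problem with smooth right-hand side on an open set has a
unique maximal solution, and if this solution ends at a finite time, its graph
leaves every compact subset of the open set.

\subsection{Leader-Following Consensus Problem}

The leader has trajectory $z_0(t)\in\R$, and the followers obey
\begin{equation}
\dot z_i=u_i,\qquad z_i(t)\in\R.
\label{eq:dynamics}
\end{equation}
\begin{assum}\label{ass:graph}
Every follower can be reached from the leader along a directed path.
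\end{assum}
\begin{assum}\label{ass:leader}
The function $z_0$ is of class $C^1$ on $[0,\infty)$, takes values in a
compact interval $[\underline z_0,\overline z_0]$, and satisfies
$\abs{\dot z_0}\leq\bar v_0$ for some constant $\bar v_0\geq0$.
\end{assum}
The quantities to be kept small are $z-\one_Nz_0$, where
$z:=\col(z_1,\ldots,z_N)$, and the neighborhood disagreements
$e_i:=\sum_q a_{iq}(z_i-z_q)$. In stacked form,
\begin{equation}
e=W(z-\one_Nz_0).
\label{eq:error}
\end{equation}

\section{Control Design}
\label{sec:design}

The protocol in this section is that of \citet{Gkesoulis2026}. Let $\hat z_q$
be the value last broadcast by node $q$. Every node broadcasts at $t=0$, and
again as soon as $\abs{z_q-\hat z_q}$ reaches a threshold $c_q>0$. A broadcast
sets $\hat z_q^+=z_q$, and simultaneous broadcasts count as one event.
Follower $i$ has access to the sampled disagreement
\begin{equation}
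\hat e_i:=h_i(z_i-w_i),\qquad
w_i:=\frac1{h_i}\sum_q a_{iq}\hat z_q.
\label{eq:sampled}
\end{equation}
Set $\Delta_i:=\sum_q a_{iq}c_q$. Since the states are continuous, neither the
sampling error nor a jump of $\hat z_q$ exceeds $c_q$ in magnitude. Hence
\begin{equation}
\abs{e_i-\hat e_i}\leq\Delta_i,\qquad
\abs{\hat e_i^+-\hat e_i^-}\leq\Delta_i.
\label{eq:mismatch}
\end{equation}
The nominal performance function is
\begin{equation}
\rho_i(t):=(\rho_i^0-\rho_i^\infty)\exp(-\ell_it)+\rho_i^\infty,
\label{eq:rho}
\end{equation}
with $\rho_i^0>\rho_i^\infty>0$ and $\ell_i>0$. It must enclose the initial
error $\hat e_i(0)=e_i(0)$, that is,
\begin{equation}
\abs{e_i(0)}<\rho_i^0.
\label{eq:initial}
\end{equation}
The controller uses the envelope $\varrho_i:=\rho_i+s_i$. Here $s_i(0)=0$,
$\dot s_i=-\theta_is_i$ between events with $\theta_i>0$, and at an event
\begin{equation}
s_i^+=
\begin{cases}
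s_i^-+\Delta_i,&\text{if }\abs{\hat e_i^+}>\abs{\hat e_i^-},\\
s_i^-,&\text{otherwise}.
\end{cases}
\label{eq:reset}
\end{equation}
In the first case the event is called adverse for follower $i$. Note that
$s_i\geq0$ and $\varrho_i\geq\rho_i^\infty$. With
$\hat\xi_i:=\hat e_i/\varrho_i$ and any gain $k_i>0$, the input is
\begin{equation}
u_i:=-\frac{k_i}{\varrho_i}\phi_T(\hat\xi_i),\qquad
\phi_T(\xi):=\frac{\atanh\xi}{1-\xi^2}.
\label{eq:control}
\end{equation}
A solution consists of continuous states and right-continuous signals
$\hat z_q$, $s_i$ that obey these rules and satisfy $|\hat\xi_i|<1$. It is
complete if it is defined on $[0,\infty)$, and non-Zeno if every bounded time
interval contains finitely many events.

\section{Stability and Performance Analysis}
\label{sec:analysis}

Let $\lambda_i:=\max\{\ell_i,\theta_i\}$ and
\begin{equation}
\mu_i:=\min\Bigl\{(\rho_i^0)^2-e_i(0)^2,\ (\rho_i^\infty)^2,\
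\frac{h_ik_i}{\lambda_i}\Bigr\}.
\label{eq:mu}
\end{equation}
This number is positive under Assumption~\ref{ass:graph} and
\eqref{eq:initial}. Let $\mathcal I$ be the smallest interval containing
$[\underline z_0,\overline z_0]$ and all $z_i(0)$, and let $D$ be its length.
Put $\bar e_i:=h_iD$ and
\begin{equation}
R_i:=\sqrt{\mu_i+\bar e_i^2},\qquad
\bar v_i:=\frac{k_iR_i}{\mu_i}\atanh\frac{\bar e_i}{R_i}.
\label{eq:vbar}
\end{equation}
We use the conventions $c_q/0=+\infty$ and $\exp(-\infty)=0$.

\begin{thm}
\label{thm:main}
Let Assumptions~\ref{ass:graph} and~\ref{ass:leader} hold, and let every
follower satisfy \eqref{eq:initial}. Then \eqref{eq:dynamics} under the
protocol of Section~\ref{sec:design} has a unique maximal solution. It is
complete and non-Zeno, and all its signals are bounded. Consecutive broadcasts
of node $q$ are at least
\begin{equation}
\tau_q:=c_q/\bar v_q\in(0,+\infty]
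\label{eq:tau}
\end{equation}
apart. For all $i\in\mathcal V$ and $t\geq0$,
\begin{gather}
\abs{\hat e_i(t)}<\rho_i(t)+s_i(t),
\label{eq:b1}\\
\abs{e_i(t)}<\rho_i(t)+\Delta_i+s_i(t),
\label{eq:b2}\\
0\leq s_i(t)\leq\bar s_i:=\sum_{q\in\mathcal Q_i}
\frac{\Delta_i}{1-\exp(-\theta_i\tau_q)},
\label{eq:b3}
\end{gather}
and, with $\rho$, $\Delta$, $\bar s$ denoting the stacked vectors,
\begin{equation}
\|z(t)-\one_Nz_0(t)\|_2\leq
\frac{\|\rho(t)+\Delta+\bar s\|_2}{\sigma_{\min}(W)}.
\label{eq:b4}
\end{equation}
Bounds \eqref{eq:b3} and \eqref{eq:b4} also hold with any other positive lower
bounds on the inter-event times in place of \eqref{eq:tau}.
\end{thm}

\begin{pf}
\emph{The quadratic margin:}
Define $M_i:=\varrho_i^2-\hat e_i^2$, so that the input is defined exactly
when $M_i>0$. We claim that flows and events both preserve the inequality
\begin{equation}
M_i\geq\mu_i.
\label{eq:invariant}
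\end{equation}
Fix a follower and drop its index in this step. Since
$1-\hat\xi^2=M/\varrho^2$, the control law reads
\begin{equation}
u=-\frac{k\varrho}{M}\atanh\hat\xi.
\label{eq:uM}
\end{equation}
While the samples are held, $\dot{\hat e}=hu$ and
$-\dot\varrho=\ell(\rho-\rho^\infty)+\theta s$. As
$\xi\atanh\xi\geq\xi^2$, it follows that
\[
-\hat e\dot{\hat e}\geq\frac{hk}{M}\hat e^2,\qquad
-\varrho\dot\varrho\leq\lambda(\varrho^2-\varrho\rho^\infty).
\]
Suppose $0<M\leq\mu$. Then $M\leq(\rho^\infty)^2\leq\varrho\rho^\infty$, which
means $\varrho^2-\varrho\rho^\infty\leq\hat e^2$. Since also
$M\leq hk/\lambda$,
\begin{equation}
\tfrac12\dot M=\varrho\dot\varrho-\hat e\dot{\hat e}
\geq\Bigl(\frac{hk}{M}-\lambda\Bigr)\hat e^2\geq0.
\label{eq:flow}
\end{equation}
Thus no flow takes $M$ below $\mu$. A non-adverse event fixes $\varrho$ and
does not increase $\abs{\hat e}$, so $M^+\geq M^-$. At an adverse event,
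\eqref{eq:mismatch} and \eqref{eq:reset} give
\begin{align}
M^+&\geq(\varrho^-+\Delta)^2-(|\hat e^-|+\Delta)^2\nonumber\\
&=M^-+2\Delta(\varrho^--|\hat e^-|)\geq M^-.
\label{eq:jump}
\end{align}
This proves the claim.

\emph{Construction of the solution:}
Suppose that, just after an event at time $t_n$, all states and samples lie in
$\mathcal I$ and \eqref{eq:invariant} holds for all $i$. This is true at
$t_0:=0$. Freeze the samples. Then $w_i\in\mathcal I$ is constant, $\varrho_i$
is a known smooth function of time, and each $z_i$ obeys its own scalar
equation, which is smooth on $\{(t,z_i):M_i>0\}$. The unique solution of this
equation stays in $\{M_i\geq\mu_i\}$. That set is compact over compact time
intervals, so the solution exists for all $t\geq t_n$. By \eqref{eq:sampled}
and \eqref{eq:uM}, $z_i$ moves toward the equilibrium $w_i$, which it cannot
cross, so it stays in $\mathcal I$.

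Follow these solutions up to the first time $t_{n+1}\leq+\infty$ at which a
node reaches its threshold. All sampling errors start strictly below their
thresholds, so $t_{n+1}>t_n$. If $t_{n+1}$ is finite, apply the updates. The
new samples are current states, hence lie in $\mathcal I$, and
\eqref{eq:invariant} persists, so the step can be repeated. Every step is
forced by the protocol. We obtain a unique solution on $[0,\sup_nt_n)$, along
which $M_i\geq\mu_i$ and $\abs{\hat e_i}\leq\bar e_i$.

\emph{Inter-event times and completeness:}
Since $\varrho_i=(M_i+\hat e_i^2)^{1/2}$, both $\abs{\hat e_i}/\varrho_i$ and
$\varrho_i/M_i$ are nondecreasing in $\abs{\hat e_i}$ and nonincreasing in
$M_i$. Therefore, by \eqref{eq:uM},
\begin{equation}
|\hat\xi_i|\leq\bar e_i/R_i<1,\qquad\abs{u_i}\leq\bar v_i.
\label{eq:speed}
\end{equation}
Between two broadcasts, node $q$ moves by $c_q$ at speed at most $\bar v_q$,
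which takes time at least $\tau_q$. A bounded time interval thus contains
finitely many events. Hence $\sup_nt_n=+\infty$, and the solution is complete
and non-Zeno.

\emph{Performance bounds:}
Inequality \eqref{eq:b1} says that $M_i>0$, and \eqref{eq:b2} follows from it
by \eqref{eq:mismatch}. Next, $s_i(t)$ is the sum of
$\Delta_i\exp(-\theta_i(t-t'))$ over the adverse events $t'\leq t$. Each of
these includes a broadcast by some $q\in\mathcal Q_i$. The broadcasts of $q$
up to time $t$, latest first, have ages at least $0,\tau_q,2\tau_q,\ldots$, so
summing one geometric series for each $q$ gives \eqref{eq:b3}. This uses only
that $\tau_q$ bounds the inter-event times from below. By \eqref{eq:error},
$\sigma_{\min}(W)\|z-\one_Nz_0\|_2\leq\|e\|_2$, so \eqref{eq:b2} and
\eqref{eq:b3} give \eqref{eq:b4}. Finally, the states and samples lie in
$\mathcal I$, the errors and envelopes are bounded by
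\eqref{eq:b1}--\eqref{eq:b3}, and $\atanh\hat\xi_i$, $\phi_T(\hat\xi_i)$ and
$u_i$ are bounded by \eqref{eq:speed}.
\end{pf}

\begin{rem}
Inequality \eqref{eq:flow} compares two exponential rates. The error decays at
rate at least $h_ik_i/M_i$, whereas $\varrho_i-\rho_i^\infty$ decays at rate
at most $\lambda_i$, however large $s_i$ has become. This is why $\mu_i$ does
not involve $D$, the leader bounds or the thresholds. The invariant also
sharpens \eqref{eq:b1} to $\abs{\hat e_i}\leq(\varrho_i^2-\mu_i)^{1/2}$.
\end{rem}

\begin{rem}
\label{rem:constants}
The proof does not need the constants of \citet{Gkesoulis2026}, but the last
assertion of Theorem~\ref{thm:main} applies to them. They use the same
$\tau_0$. For a follower, with the index dropped, they choose
$0<d<\min\{\rho^0-\abs{e(0)},\rho^\infty\}$ such that
\begin{align}
\frac{hk}{\bar e+d}\,\phi_T\Bigl(1-\frac d{\rho^\infty}\Bigr)
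&>\ell(\rho^0-\rho^\infty)\nonumber\\
&\quad+\theta\max\{\bar e+d-\rho^\infty,0\},
\label{eq:old}
\end{align}
and take $\tau':=c\rho^\infty/(k\phi_T(\beta))$ with
$\beta:=\bar e/(\bar e+d)$. For readers who want these particular values,
their computation runs as follows on the solution constructed above. The
distance $m:=\varrho-\abs{\hat e}$ starts above $d$ and, by
\eqref{eq:mismatch} and \eqref{eq:reset}, does not decrease at events. When
$m=d$, we have $\hat e\neq0$, $\varrho\leq\bar e+d$ and
$|\hat\xi|\geq1-d/\rho^\infty$. As $\phi_T$ is odd and increasing,
\eqref{eq:old} then gives $\dot m=\dot\rho-\theta s+h\abs u>0$. Hence
$m\geq d$, $|\hat\xi|\leq\beta$ and $\abs u\leq k\phi_T(\beta)/\rho^\infty$,
so $\tau'$ is an inter-event lower bound. One may therefore use $\tau_i'$, or
$\max\{\tau_i,\tau_i'\}$, in \eqref{eq:b3} and \eqref{eq:b4}.
\end{rem}

\section{Numerical Example}
\label{sec:example}

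We evaluate the constants on the six-follower tree simulated by
\citet{Gkesoulis2026}. The weights $a_{10}$, $a_{20}$, $a_{31}$, $a_{41}$,
$a_{52}$, $a_{62}$ equal $1$, and all others vanish. The data are
$z_0(t)=\sin(0.5t)$,
\begin{align*}
z(0)&=\col(2,-1,1.5,-2,0.8,-1.5),\\
\rho^0&=\col(2.5,1.5,1,4.5,2.3,1),
\end{align*}
$\rho_i^\infty=0.08$, $\ell_i=0.6$, $k_i=1$, $\theta_i=10$ and $c_q=0.01$.
Then $\bar e_i=4$, $M_i(0)\geq0.75$ and $h_ik_i/\lambda_i=0.1$, so
$\mu_i=0.0064$. Equations \eqref{eq:vbar} and \eqref{eq:tau} give
$\bar v_i<2880$ and $\tau_i>3.4\times10^{-6}\,\mathrm s$ for every follower.

In comparison, \eqref{eq:old} requires $\phi_T(1-d/0.08)>156.8$. Since
$\phi_T(0.991)<151$, every admissible $d$ is below $7.2\times10^{-4}$. Thus
$\beta>0.99982$ and $\tau_i'<6.2\times10^{-8}\,\mathrm s$. Here the closed-form
bound is more than fifty times larger, although we do not claim an improvement
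for all parameters. Both bounds lie far below the shortest inter-event time
reported in that simulation, $6.6\times10^{-3}\,\mathrm s$.

\section{Conclusion}
\label{sec:conclusion}

The theorem of \citet{Gkesoulis2026} was reproved under its original
hypotheses from the invariant $\varrho_i^2-\hat e_i^2\geq\mu_i$. Since this
invariant needs no bound on the network state, the solution can be built
directly from scalar equations, and the input, inter-event-time and error
bounds follow in closed form.

\end{document}
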